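\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\yd}{y^\delta}
\newcommand{\xd}{x^\dagger}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\opt}{\mathcal{E}(\delta)}
\newcommand{\Dm}{\overline{\Delta}}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator*{\argmin}{argmin}

\title{Regularization of linear inverse problems by aggregation beyond rational Krylov spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The aggregation method minimizes the residual of a linear ill-posed equation over the span of previously computed regularized solutions. Kindermann proved that, with the discrepancy principle, it is order optimal for Tikhonov solutions whose parameters are bounded from below. The span is then a rational Krylov space. We extend this theorem to spans without Krylov structure: arbitrary subsequences of Landweber or of nonstationary iterated Tikhonov iterates, arbitrary snapshots of Showalter's method, and iterated Tikhonov solutions of a fixed order with distinct parameters. Under H\"older, logarithmic and other source conditions of finite order, the error is bounded by a multiple of the optimal rate plus a term given by the largest parameter gap. We also find a necessary and sufficient condition on the gaps for order optimality, understood uniformly over all operators of norm at most one. For Landweber iterates with a constant step size in $(0,1)$ and indices $k_1<k_2<\cdots$, it reads $k_n=O(k_1+\dots+k_{n-1})$. The proofs rest on Descartes' rule of signs. If the underlying Chebyshev property is dropped, the worst-case error can be infinite.
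\end{abstract}

\section{Introduction}
Let $A:X\to Y$ be a bounded linear operator between real Hilbert spaces, scaled such that $\|A\|\le1$. We wish to solve the ill-posed equation
\[ Ax=y \]
from data $\yd$ with $\|\yd-y\|\le\delta$. While a regularization parameter is being searched for, one usually collects several approximate solutions $x_1,x_2,\dots$. The \emph{aggregation method} recycles them by computing
\begin{equation}\label{agg}
 z_n:=\argmin\bigl\{\|Ax-\yd\| : x\in\spa\{x_1,\dots,x_n\}\bigr\}.
\end{equation}
The map $\yd\mapsto z_n$ is nonlinear, and stability of the $x_j$ does not by itself imply stability of $z_n$.

Kindermann \cite[Theorem~1]{Ki} studied \eqref{agg} for the Tikhonov solutions $x_j=(A^*A+\alpha_jI)^{-1}A^*\yd$, and for the related RatCG method of \cite{KZ}. He showed that the discrepancy principle gives the optimal rate $O(\delta^{2\mu/(2\mu+1)})$ for $\xd\in R((A^*A)^\mu)$ and every $\mu>0$, provided that $\alpha_j\ge c_0>0$. His proof uses the fact that the search space is a rational Krylov space, so that the residual is described by orthogonal polynomials for a varying weight.

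Formula \eqref{agg} makes sense for the output of any regularization method. For instance, one may store every hundredth Landweber iterate, or those whose index is a power of two. Such spans are in general not rational Krylov spaces. This raises three questions:
\begin{itemize}
 \item Does the convergence theorem survive without the Krylov structure?
 \item How sparse may the list of aggregated solutions be?
 \item May solutions of different methods be mixed at will?
\end{itemize}
Theorem~\ref{thm:main} answers the first question for the three families in Definition~\ref{def:fam}, and more generally under the conditions of Definition~\ref{def:adm}. It allows all source conditions of finite order and contains the theorem of \cite{Ki} as a special case. For the same families, Theorem~\ref{thm:sharp} answers the second question by a necessary and sufficient condition for order optimality, uniformly in the operator. Theorem~\ref{thm:LW} makes this condition explicit for Landweber iteration with a constant step size in $(0,1)$ and for Showalter's method. The answer to the third question is negative: aggregating one Tikhonov solution with one Landweber iterate can already give an infinite worst-case error (Proposition~\ref{prop:fail}).

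Our main tool is a factorization. The residual functions of the three families obey Descartes' rule of signs. If a linear combination of them has the maximal number of zeros, then dividing out these zeros leaves a convex combination of simple positive functions. This takes the place of the representation by orthogonal polynomials. The step at which the discrepancy principle stops is then controlled through the monotonicity of a single quotient.

As to earlier work, aggregation of regularized solutions goes back to \cite{CPX}, where the coefficients come from a linear functional strategy. Combinations of Tikhonov solutions with data-independent coefficients are studied in \cite{HPR}. For least-squares coefficients, the regularization results we know of concern full Krylov spaces: Nemirovskii \cite{Nem} and Hanke \cite{Hanke} treat the conjugate gradient method for the normal equations (CGNE), Grimm \cite{Grimm} treats one repeated pole, and \cite{Ki} treats varying poles. Our analysis follows the outline of \cite[Chapter~7]{EHN} and \cite{Ki}. In particular, Lemma~\ref{lem:nem} extends an inequality of Nemirovskii, in the form used by Hucker and Rei\ss{} \cite{HR}. From approximation theory we borrow Laguerre's proof of the rule of signs \cite[Part~V]{PS}, a contour integral technique of Newman \cite{Newman}, and a Markov inequality of Benko, Erd\'elyi and Szabados \cite{BES}.

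\section{Preliminaries}
Let $y=A\xd$ and $\delta>0$. Throughout, we assume the source condition
\begin{equation}\label{sc}
 \xd=\varphi(A^*A)w,\qquad \|w\|\le E,
\end{equation}
with $E>0$. Here $\varphi:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing, vanishes exactly at $0$, and has \emph{finite order}: $\lambda^{-\mu}\varphi(\lambda)$ is nonincreasing for some $\mu>0$. Examples are $\lambda^\mu$ and $\log^{-\mu}(\ee/\lambda)$, the latter continued by $1$ for $\lambda\ge1$. With
\[ \Theta(\lambda):=\sqrt\lambda\,\varphi(\lambda),\qquad M:=\lceil\mu+\tfrac12\rceil, \]
we have
\begin{equation}\label{theta}
 \Theta(c\lambda)\ge\sqrt c\,\Theta(\lambda)\quad(c\ge1),\qquad
 \Theta(\lambda)\le\Theta(1/u)\max\{1,u\lambda\}^M\quad(u>0).
\end{equation}
Define $\epsilon=\epsilon(\delta)$ and $\opt$ by
\[ E\,\Theta(\epsilon)=\delta,\qquad \opt:=E\varphi(\epsilon)=\delta/\sqrt\epsilon . \]
No method can guarantee an error below $\opt$ for all operators. Indeed, if $v$ is a unit eigenvector of $A^*A$ with eigenvalue $\epsilon$, then both $\pm\opt v$ satisfy \eqref{sc} and are compatible with $\yd=0$. For $\varphi(\lambda)=\lambda^\mu$ we have $\opt=E^{1/(2\mu+1)}\delta^{2\mu/(2\mu+1)}$.

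The solutions to be aggregated have the form
\[ x_j=g_j(A^*A)A^*\yd,\qquad g_j(\lambda)=\frac{1-r_j(\lambda)}{\lambda}, \]
with \emph{residual functions} $r_j$ that are real analytic on $[0,1]$ and satisfy $r_j(0)=1$. We put $r_0:=1$ and $z_0:=0$. Since the $x_j$ lie in $N(A)^\perp$, the minimizer in \eqref{agg} is unique.

\begin{definition}\label{def:fam}
We consider the following families, each with a sequence of \emph{gaps} $\Delta_j>0$.
\begin{itemize}
\item[(F1)] \emph{Selected iterates.} Let $-1<a_k\le0\le b_k$ for all $k$, and $a_i<b_k$ for $i\le k$. Starting at $\tilde x_0=0$, compute
\[ (I+b_kA^*A)\tilde x_k=(I+a_kA^*A)\tilde x_{k-1}+(b_k-a_k)A^*\yd . \]
For any integers $0=k_0<k_1<\cdots$, let $x_j=\tilde x_{k_j}$. Then
\[ r_j=\prod_{i\le k_j}\frac{1+a_i\lambda}{1+b_i\lambda},\qquad \Delta_j:=\sum_{k_{j-1}<i\le k_j}(b_i-a_i). \]
Landweber iteration with step sizes $\omega_k\in(0,1)$ is the case $a_k=-\omega_k$, $b_k=0$. Nonstationary iterated Tikhonov regularization is the case $a_k=0$, $b_k=1/\alpha_k$.
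\item[(F2)] \emph{Showalter's method.} Let $\tilde x'(t)=A^*(\yd-A\tilde x(t))$ and $\tilde x(0)=0$. For any $0=t_0<t_1<\cdots$, let $x_j=\tilde x(t_j)$. Then $r_j=\ee^{-t_j\lambda}$, and $\Delta_j:=t_j-t_{j-1}$.
\item[(F3)] \emph{Iterated Tikhonov regularization of order $m\in\mathbb N$.} For distinct $\alpha_j>0$, in any order, let $r_j=(1+\lambda/\alpha_j)^{-m}$ and $\Delta_j:=m/\alpha_j$.
\end{itemize}
\end{definition}
We write $\sigma_n:=\Delta_1+\dots+\Delta_n$ and $\Dm_n:=\max_{j\le n}\Delta_j$, with $\sigma_0=\Dm_0=0$.

\subsection{Representation}
Let
\[ V_n:=\spa\{r_0,\dots,r_n\},\qquad V_n^0:=\{F\in V_n:F(0)=0\}. \]
Let $\nu$ be the spectral measure of $\yd$ with respect to $AA^*$. We denote the inner product and norm of $L^2(\nu)$ by $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$, and orthogonality of functions always refers to $\nu$. Splitting $\yd$ into $y$ and the noise gives
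\begin{equation}\label{split}
 \|f\|_\nu=\|f(AA^*)\yd\|\le\delta\sup_{[0,1]}|f|+E\sup_{[0,1]}\Theta|f|
\end{equation}
for bounded Borel functions $f$. Let $R_n$ minimize $\|R\|_\nu$ among all $R\in V_n$ with $R(0)=1$. Then
\begin{equation}\label{rep}
 z_n=\tfrac{1-R_n}{\lambda}(A^*A)A^*\yd,\qquad
 \rho_n:=\|Az_n-\yd\|=\|R_n\|_\nu,\qquad R_n\perp V_n^0 .
\end{equation}
The residuals $\rho_n$ are nonincreasing.

The following structure is all that the analysis uses. Zeros are counted with multiplicity.

\begin{definition}\label{def:adm}
The sequence $(r_j)$ is \emph{admissible}, with gaps $\Delta_j>0$ and constant $m\ge1$, if the following holds on $[0,1]$ for all $k\ge0$ and $n\ge1$.
\begin{itemize}
\item[(A1)] A nontrivial linear combination of $k+1$ of the functions $r_j$ has at most $k$ zeros.
\item[(A2)] If $0\ne F\in V_n$ has $n$ zeros $\theta_1,\dots,\theta_n$, then
\[ F=c\,h\prod_{j=1}^n(\lambda-\theta_j)\quad\text{with } c\in\R,\quad h(0)=1,\quad 1-\sigma_n\lambda\le h\le1 . \]
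\item[(A3)] We have $r_n\le(1+\Delta_n\lambda)^{-1}$, and there is $G_n\in V_n$ with $G_n(0)=1$ and
$0\le G_n\le\prod_{j\le n}(1+\Delta_j\lambda/m)^{-1}$.
\end{itemize}
\end{definition}
By (A1), the function $h$ in (A2) has no zeros, so it is positive.

\begin{proposition}\label{prop:adm}
The families {\rm(F1)} and {\rm(F2)} are admissible with $m=1$. The family {\rm(F3)} is admissible with $m$ equal to its order.
\end{proposition}
The proof is given in Appendix~\ref{app:roots}.

\begin{remark}\label{rem:ratcg}
Both methods of \cite{Ki} are included. The aggregation of Tikhonov solutions is (F3) with $m=1$. For RatCG, the residual functions range over
\[ \Bigl\{p\big/{\textstyle\prod_{j\le n/2}}(1+\lambda/\alpha_j) : p\text{ polynomial},\ \deg p\le n\Bigr\}, \]
subject to the value $1$ at $0$; see \cite[Section~2.1]{Ki}. Take (F1) with $k_j=j$, $a_k=-\omega$, $b_{2j-1}=0$ and $b_{2j}=1/\alpha_j$, for any $\omega\in(0,1)$. Then $V_n$ is contained in the displayed space and has dimension $n+1$ by (A1), so the two coincide. The gaps are $\omega$ and $\omega+1/\alpha_j$.
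\end{remark}

\subsection{Collection of results for Chebyshev systems}
From now on $(r_j)$ is admissible, except in Section~\ref{sec:fail}.

\begin{lemma}\label{lem:interp}
Let $\theta=(\theta_1,\dots,\theta_n)$ with $0<\theta_1\le\dots\le\theta_n\le1$, and put
\[ p_\theta:=\prod_j(1-\lambda/\theta_j),\qquad s:=\sum_j1/\theta_j . \]
There is exactly one $R_\theta\in V_n$ with these zeros and $R_\theta(0)=1$. It satisfies $R_\theta=p_\theta h$ with $0<h\le1$ on $[0,1]$, and
\begin{equation}\label{twosided}
 0\le R_\theta\le\ee^{-s\lambda},\qquad 1-R_\theta\le(s+\sigma_n)\lambda\qquad\text{on }[0,\theta_1].
\end{equation}
If the $\theta_j$ are distinct, then also $R_\theta\le r_n$ on $[0,\theta_1]$.
\end{lemma}
For $n=0$ we have $R_\theta=1$ and $s=0$, and $[0,\theta_1]$ is to be read as $[0,1]$.
\begin{proof}
Since $\dim V_n=n+1$, some nonzero element has the prescribed zeros. By (A1) it does not vanish at $0$ and is unique up to a factor. The factorization is (A2). On $[0,\theta_1]$ we have $0\le p_\theta\le\ee^{-s\lambda}$ and
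\[ 1-p_\theta h=(1-p_\theta)+p_\theta(1-h)\le s\lambda+\sigma_n\lambda . \]

The last claim is a standard comparison for Descartes systems; cf.\ \cite[Section~3.2]{BE}. For $0\le i\le n$, let $F_i\in\spa\{r_i,\dots,r_n\}$ have the zeros $\theta_{i+1},\dots,\theta_n$ and satisfy $F_i(0)=1$. Then $F_0=R_\theta$ and $F_n=r_n$. For every $c$, the function $F_i-cF_{i+1}$ is nonzero and vanishes at $\theta_{i+2},\dots,\theta_n$, so by (A1) it has at most one further zero. Thus $F_i/F_{i+1}$ is continuous and injective on $[0,\theta_{i+1}]$. It runs from $1$ to $0$, whence $F_i\le F_{i+1}$ on this interval.
\end{proof}

Let $\kappa\le\infty$ be the number of points in $(0,1]\cap\operatorname{supp}\nu$. By (A1), $\|\cdot\|_\nu$ is a norm on $V_n^0$ for $n\le\kappa$, and then $R_n$ is unique. If $\kappa<\infty$, we may take these points as $\theta$ and obtain
\begin{equation}\label{breakdown}
 \rho_\kappa^2\le\nu(\{0\})\le\delta^2 .
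\end{equation}
The second inequality holds because $y\perp N(A^*)$.

\begin{lemma}\label{lem:zeros}
Let $1\le n\le\kappa$, and let $0\ne F\in V_n$ be orthogonal to $V_{n-1}^0$. Then $F$ changes sign at least $n-1$ times in $(0,1)$, and all its zeros in $[0,1]$ are simple.
\end{lemma}
\begin{proof}
Suppose that there are only $k\le n-2$ sign changes. Choose $0\ne Q\in V_{k+1}$ vanishing at these points and at $0$. By (A1), these zeros are simple and $Q$ has no others. So $FQ$ has constant sign, while $\langle F,Q\rangle_\nu=0$. Hence $F$ vanishes at the $\kappa\ge n$ points of $(0,1]\cap\operatorname{supp}\nu$. By (A1) these zeros are simple, and at least $n-1$ of them lie in $(0,1)$. This contradicts $k\le n-2$.

A multiple zero is either a sign change of multiplicity at least three or an additional zero of multiplicity at least two. In both cases $F$ would have $n+1$ zeros.
\end{proof}

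For $n<\kappa$ we may apply the lemma, with $n+1$ in place of $n$, to $R_n$. It shows that $R_n=R_\theta$ with $0<\theta_1<\dots<\theta_n<1$. We denote the corresponding sum $\sum_j1/\theta_j$ by $s_n$. Note that $s_n\ge n$.

\section{Convergence results}
We first bound the residual, and then the error, by the behaviour of $R_n$ near the origin.

\begin{lemma}\label{lem:nem}
Let $n<\kappa$, and let $\theta_1$ be the smallest zero of $R_n$. Then
\[ \rho_n^2\le\int_{[0,\theta_1]}R_n\,d\nu\le\|\ee^{-s_n\lambda/2}\|_\nu^2 . \]
\end{lemma}
\begin{proof}
The case $n=0$ is trivial. Otherwise let $Q:=R_{(\theta_2,\dots,\theta_n)}\in V_{n-1}$. Since $R_n-Q\in V_n^0$, we have $\rho_n^2=\langle R_n,Q\rangle_\nu$. By Lemma~\ref{lem:interp}, $R_nQ\le0$ on $[\theta_1,1]$, while $0\le Q\le1$ and $0\le R_n\le\ee^{-s_n\lambda}$ on $[0,\theta_1]$.
\end{proof}

\begin{lemma}\label{lem:err}
Let $\zeta>0$. If $|R_n|\le B_1$ and $|1-R_n|\le B_2\sqrt\lambda$ on $[0,\zeta]\cap[0,1]$, then
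\[ \|z_n-\xd\|\le\zeta^{-1/2}(\rho_n+\delta)+B_1E\varphi(\zeta)+B_2\delta . \]
\end{lemma}
\begin{proof}
Let $\Pi$ be the spectral projector of $A^*A$ for $[0,\zeta]$. Then
\[ \|(I-\Pi)(z_n-\xd)\|\le\zeta^{-1/2}\|Az_n-y\|\le\zeta^{-1/2}(\rho_n+\delta). \]
With $g=(1-R_n)/\lambda$, formula \eqref{rep} gives
\[ z_n-\xd=-R_n(A^*A)\xd+g(A^*A)A^*(\yd-y). \]
After applying $\Pi$, the two terms have norms at most $B_1E\varphi(\zeta)$ and $B_2\delta$.
\end{proof}

\section{Estimates for the discrepancy principle}
Fix $\tau>1$ and put $c_\tau:=\max\{1,(\tau-1)^{-2}\}$. The discrepancy principle selects
\begin{equation}\label{dp}
 n_*:=\min\{n\ge0:\rho_n<\tau\delta\}.
\end{equation}
We begin with the iterates before the stopping index.

\begin{lemma}\label{lem:before}
If $\rho_n\ge\tau\delta$, then $n<\kappa$ and
\[ s_n\le\frac{2Mc_\tau}{\epsilon},\qquad \sigma_n\le2M\max\Bigl\{\Dm_n,\frac{mc_\tau}{\epsilon}\Bigr\}. \]
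In particular, $n_*$ is finite.
\end{lemma}
\begin{proof}
By \eqref{breakdown} we have $n<\kappa$, and we may assume $n\ge1$. We claim that, for $u>0$,
\begin{equation}\label{star}
 \|(1+u\lambda)^{-M}\|_\nu\ge\tau\delta\quad\Longrightarrow\quad u\epsilon\le c_\tau .
\end{equation}
Indeed, if $u\epsilon>1$, then \eqref{split} and \eqref{theta} give
\[ \tau\delta\le\delta+E\Theta(1/u)\le\delta+(u\epsilon)^{-1/2}\delta . \]
Since $\ee^{-s_n\lambda/2}\le(1+s_n\lambda/(2M))^{-M}$, the bound on $s_n$ follows from Lemma~\ref{lem:nem} and \eqref{star}. As $s_n\ge n$, it shows that $n_*<\infty$.

Now suppose that $\sigma_n\ge2M\Dm_n$. Run through $\Delta_1,\dots,\Delta_n$ and close a group whenever its sum reaches $\sigma_n/(2M)$. Each such group has sum at most $\sigma_n/M$, so at least $M$ groups are formed. By (A3),
\[ 0\le G_n\le\Bigl(1+\frac{\sigma_n\lambda}{2Mm}\Bigr)^{-M}. \]
Since $\tau\delta\le\rho_n\le\|G_n\|_\nu$, the claim \eqref{star} yields $\sigma_n\le2Mmc_\tau/\epsilon$.
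\end{proof}

\subsection{Roots of the last update}
Lemma~\ref{lem:before} does not apply to $n_*$ itself. For the rest of this subsection, let $n=n_*\ge1$ and
\[ D:=R_{n-1}-R_n . \]
For CGNE one uses $D/(D'(0)\lambda)$ as a competitor for $R_{n-1}$; see \cite[Section~7.3]{EHN}. In our setting this function need not belong to $V_{n-1}$. We use instead the element of $V_{n-1}$ that has the same positive zeros as $D$.

We have $n\le\kappa$, and $D\ne0$ because $\rho_n<\rho_{n-1}$. Moreover, \eqref{rep} gives
\[ D\in V_n^0,\qquad D\perp V_{n-1}^0,\qquad \|D\|_\nu^2=\rho_{n-1}^2-\rho_n^2 . \]
By Lemma~\ref{lem:zeros} and (A1), the zeros of $D$ are $0$ and $n-1$ points $\eta_1<\dots<\eta_{n-1}$ in $(0,1)$. Let $P:=R_\eta\in V_{n-1}$. By (A2),
\begin{equation}\label{DP}
 D=D'(0)\,\lambda\,p_\eta h_D,\qquad P=p_\eta h_P,\qquad 0<h_D,h_P\le1,\qquad h_D\ge1-\sigma_n\lambda .
\end{equation}
Define
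\[ \psi:=D'(0)\,\lambda\,h_D/h_P,\qquad\text{so that } D=\psi P . \]

\begin{lemma}\label{lem:mono}
The function $|\psi|$ is strictly increasing on $[0,1]$. If $n\ge2$, then $\eta_1\ge\theta_1$, where $\theta_1$ is the smallest zero of $R_{n-1}$.
\end{lemma}
\begin{proof}
For every $c$, the function $D-cP=p_\eta h_P(\psi-c)$ is a nonzero element of $V_n$, because $D\ne0$, $D(0)=0$ and $P(0)=1$. The factor $p_\eta$ accounts for $n-1$ zeros, so $\psi-c$ has at most one. Hence $\psi$ is strictly monotone, and $\psi(0)=0$.

Suppose that $\eta_1<\theta_1$. Then $D/R_{n-1}$ is smooth on $[0,\eta_1]$ and vanishes at both ends. Let $c$ be its value at an interior critical point. The function $D-cR_{n-1}\in V_n$ is nonzero, is orthogonal to $V_{n-1}^0$, and has a multiple zero. This contradicts Lemma~\ref{lem:zeros}.
\end{proof}

\begin{lemma}\label{lem:last}
Let
\[ B:=\frac{2\tau}{\tau-1},\qquad \epsilon':=\frac{\epsilon}{4Mc_\tau},\qquad \epsilon'':=\min\Bigl\{\epsilon',\frac1{2\sigma_n}\Bigr\}. \]
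Then $\epsilon'<1$, and on $[0,\epsilon']$ we have
\[ |R_n|\le B+1,\qquad |1-R_n|\le(B+1)\sqrt{2\lambda/\epsilon''} . \]
\end{lemma}
\begin{proof}
By \eqref{theta}, $E\Theta(\epsilon')\le(\tau-1)\delta/2$. On the other hand, \eqref{split} gives $\tau\delta\le\rho_0\le\delta+E\Theta(1)$. Hence $\epsilon'<1$.

Lemma~\ref{lem:before} gives $s_{n-1}\le1/(2\epsilon')$. For $n\ge2$ this implies $\epsilon'<\theta_1\le\eta_1$. In all cases, therefore, $p_\eta$, $P$ and $R_{n-1}$ take values in $[0,1]$ on $[0,\epsilon']$. On $[\epsilon',1]$, Lemma~\ref{lem:mono} gives $|P|\le|D|/|\psi(\epsilon')|$. Using the minimality of $R_{n-1}$, then \eqref{split} on $[0,\epsilon']$, and finally $\tau\delta\le\rho_{n-1}$, we find
\[ \rho_{n-1}\le\|P\|_\nu\le\delta+E\Theta(\epsilon')+\frac{\|D\|_\nu}{|\psi(\epsilon')|}
 \le\Bigl(\frac{\tau+1}{2\tau}+\frac1{|\psi(\epsilon')|}\Bigr)\rho_{n-1}. \]
Thus $|\psi(\epsilon')|\le B$, and $|D|\le|\psi|\le B$ on $[0,\epsilon']$.

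By \eqref{DP} we also have $B\ge|\psi(\epsilon'')|\ge|D'(0)|\epsilon''/2$, and $|D|\le|D'(0)|\lambda$ on $[0,\epsilon']$. Together with \eqref{twosided} and $s_{n-1}+\sigma_{n-1}\le1/\epsilon''$, this gives
\[ |D|\le B\min\{1,2\lambda/\epsilon''\},\qquad 0\le1-R_{n-1}\le\min\{1,\lambda/\epsilon''\}\qquad\text{on }[0,\epsilon']. \]
The assertion follows from $R_n=R_{n-1}-D$ and $\min\{1,t\}\le\sqrt t$.
\end{proof}

\subsection{The main convergence result}

\begin{theorem}\label{thm:main}
Let $(r_j)$ be admissible; in particular, it may be any of {\rm(F1)--(F3)}. Let $\|A\|\le1$, $\|\yd-y\|\le\delta$ and $\tau>1$, and let \eqref{sc} hold with $\varphi$ of finite order $\mu$. Then the discrepancy principle \eqref{dp} stops at a finite index $n_*$, and
\begin{equation}\label{mainest}
 \|z_{n_*}-\xd\|\le C\Bigl(\opt+\delta\sqrt{\Dm_{n_*}}\Bigr),
\end{equation}
where $C$ depends only on $\mu$, $\tau$ and $m$.
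\end{theorem}
\begin{proof}
Finiteness is part of Lemma~\ref{lem:before}. If $n_*=0$, then Lemma~\ref{lem:err} with $\zeta=\epsilon$, $B_1=1$ and $B_2=0$ gives the bound $(\tau+2)\opt$.

If $n=n_*\ge1$, then Lemma~\ref{lem:err} with $\zeta=\epsilon'$ and Lemma~\ref{lem:last} give
\[ \|z_n-\xd\|\le\frac{(\tau+1)\delta}{\sqrt{\epsilon'}}+(B+1)\Bigl(\opt+\delta\sqrt{2/\epsilon''}\Bigr). \]
Here $1/\epsilon''\le1/\epsilon'+2\sigma_n$. Applying Lemma~\ref{lem:before} to $n-1$, we get
\[ \sigma_n=\sigma_{n-1}+\Delta_n\le(2M+1)\Dm_n+2Mmc_\tau/\epsilon . \]
Since $\delta/\sqrt\epsilon=\opt$, this proves \eqref{mainest}.
\end{proof}

The constant does not depend on the parameters of the family, so these may vary with $\delta$ and $\yd$. The rate is optimal whenever the gaps in use are $O(1/\epsilon)$. There is no saturation, even if the aggregated method itself saturates.

\begin{remark}
For the two methods of \cite{Ki}, Remark~\ref{rem:ratcg} (with $\omega\to0$) turns \eqref{mainest} into
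\[ \|z_{n_*}-\xd\|\le C\Bigl(\opt+\delta\max_j\alpha_j^{-1/2}\Bigr), \]
where the maximum runs over the parameters used up to step $n_*$. For $\varphi=\lambda^\mu$, $\alpha_j\ge c_0$ and $\delta\le\delta_0$, this is \cite[Theorem~1]{Ki}. The weaker requirement $\alpha_j\ge c\,\delta^{2/(2\mu+1)}$, conjectured there to be sufficient, is covered as well.
\end{remark}

\section{Sharpness of the conditions}
We now fix $\varphi$, $\tau$ and a sequence $(r_j)$ that does not depend on $\delta$. Let $C_*$ be the supremum of $\|z_{n_*}-\xd\|/\opt$ over all spaces $X,Y$, all $\|A\|\le1$, all $E,\delta>0$, all $\xd$ with \eqref{sc}, and all $\|\yd-y\|\le\delta$. We call the method \emph{order optimal} if $C_*<\infty$.

\subsection{A necessary and sufficient condition on the gaps}
Define $d_n>0$ and the \emph{resolution} $e_n$ of $V_n$ by
\begin{equation}\label{dn}
 d_n:=\min\Bigl\{\max_{[0,1]}\Theta|R| : R\in V_n,\ R(0)=1\Bigr\},\qquad \Theta(e_n)=d_n .
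\end{equation}
The sequence $e_n$ is nonincreasing, and $e_0=1$.

\begin{lemma}\label{lem:ext}
Let $R^*$ be a minimizer in \eqref{dn}.
\begin{enumerate}
\item[(a)] We have $|R^*|\le1$ on $[0,1]$.
\item[(b)] There are points $e_n\le\xi_1<\dots<\xi_{n+1}\le1$ and weights $\gamma_i>0$ with sum $1$ such that
$\sum_i\gamma_i\Theta(\xi_i)^2R(\xi_i)^2\ge d_n^2$ for all $R\in V_n$ with $R(0)=1$.
\item[(c)] We have $e_n\le M^2/(n+1)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $n=0$ everything holds with $\xi_1=1$, so let $n\ge1$. We use the characterization of best uniform approximations from an $n$-dimensional subspace, here $\Theta V_n^0$, together with Carath\'eodory's theorem \cite[Chapter~3]{Cheney}. It provides $k\le n+1$ points $\xi_1<\dots<\xi_k$ with $\Theta(\xi_i)|R^*(\xi_i)|=d_n$, and weights $\gamma_i>0$ with sum $1$, such that
\[ \sum_i\gamma_i\Theta(\xi_i)^2R^*(\xi_i)F(\xi_i)=0\qquad\text{for all }F\in V_n^0 . \]
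The $\xi_i$ are positive because $d_n>0$. If $k\le n$, then by (A1) some $F\in V_n^0$ interpolates $R^*$ at these points, which gives $d_n=0$. So $k=n+1$.

Hence $R^*$ is the least-squares residual function $R_n$ of the measure with masses $\gamma_i\Theta(\xi_i)^2$ at $\xi_i$. For this measure $\kappa=n+1$ and $\rho_n=d_n$, which proves the inequality in (b). Lemmas~\ref{lem:zeros} and~\ref{lem:nem} hold for every finite measure. As $\rho_n>0$, the latter shows that $\xi_1$ lies to the left of the smallest zero $\theta_1$ of $R^*$. By \eqref{twosided}, $0\le R^*\le1$ on $[0,\theta_1]$. Therefore $d_n\le\Theta(\xi_1)$, that is, $e_n\le\xi_1$. On $[\theta_1,1]$ we get $|R^*|\le d_n/\Theta(\theta_1)\le1$. This proves (a) and (b).

For (c), let $N=\lfloor n/M\rfloor+1\ge(n+1)/M$. With $\lambda=\sin^2\vartheta$, put
\[ p(\lambda):=\Bigl(\frac{\sin N\vartheta}{N\sin\vartheta}\Bigr)^{2M}=\prod_{j=1}^{N-1}\Bigl(1-\frac{\lambda}{\sin^2(j\pi/N)}\Bigr)^M . \]
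This polynomial has degree at most $n$, and all its zeros lie in $(0,1]$. By Lemma~\ref{lem:interp}, some $R\in V_n$ with $R(0)=1$ satisfies $|R|\le|p|\le\max\{1,N^2\lambda\}^{-M}$. Now \eqref{theta} gives $d_n\le\Theta(N^{-2})$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $(r_j)$ be admissible, let $\varphi$ be of finite order $\mu$, and let $\tau>1$. The aggregation method with the discrepancy principle is order optimal if and only if
\[ K:=\sup_{n\ge1}\Delta_n\,e_{n-1}<\infty . \]
More precisely, $C_*\le C\sqrt{1+K}$ with $C=C(\mu,\tau,m)$, and $C_*\ge\sqrt K/(2\tau)$ if $K>1$. Moreover, whenever $n_*\ge1$,
\begin{equation}\label{stop}
 \epsilon\le c_\tau e_{n_*-1},\qquad\text{and hence}\qquad n_*\le M\sqrt{c_\tau/\epsilon}.
\end{equation}
\end{theorem}
\begin{proof}
Let $n=n_*\ge1$. By \eqref{split} and Lemma~\ref{lem:ext}(a), we have $\tau\delta\le\rho_{n-1}\le\delta+Ed_{n-1}$. This means $(\tau-1)\Theta(\epsilon)\le\Theta(e_{n-1})$. So \eqref{stop} follows from \eqref{theta} and Lemma~\ref{lem:ext}(c). Since $(e_j)$ is nonincreasing,
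\[ \Dm_n\le K/e_{n-1}\le Kc_\tau/\epsilon, \]
and Theorem~\ref{thm:main} gives the upper bound for $C_*$.

For the lower bound, take any $n$ with $\Delta_ne_{n-1}>1$. Let $\xi=(\xi_1,\dots,\xi_n)$ and $\gamma_i$ be the points and weights of Lemma~\ref{lem:ext}(b) for $V_{n-1}$. Put $\xi_0:=1/\Delta_n$, so that $\xi_0<\xi_1$. On $\R^{n+1}$, with orthonormal basis $v_0,\dots,v_n$, define
\[ Av_i=\sqrt{\xi_i}\,v_i,\quad w=\sum_{i\ge1}\sqrt{\gamma_i}\,v_i,\quad E=1,\quad \delta=\frac{d_{n-1}}{\tau},\quad \yd=y+\delta v_0 . \]
Then $\rho_{n-1}\ge d_{n-1}=\tau\delta$. On the other hand, Lemma~\ref{lem:interp} and (A3) give
\[ \rho_n\le\|R_\xi\|_\nu=\delta R_\xi(\xi_0)\le\delta\,r_n(\xi_0)\le\delta/2 . \]
Thus $n_*=n$ and $\langle Az_n,v_0\rangle\ge\delta/2$. Since $\xd\perp v_0$, it follows that $\|z_n-\xd\|\ge\frac12\delta\sqrt{\Delta_n}$. Finally, $\Theta(\tau^2\epsilon)\ge\tau\Theta(\epsilon)=\Theta(e_{n-1})$, so that
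\[ \frac{\|z_n-\xd\|}{\opt}\ge\frac12\sqrt{\Delta_n\epsilon}\ge\frac1{2\tau}\sqrt{\Delta_ne_{n-1}} . \qedhere \]
\end{proof}

The noise levels in these examples tend to $0$ as $n\to\infty$. A restriction to small $\delta/E$ would therefore not change the criterion.

\begin{corollary}\label{cor:suff}
An admissible family is order optimal for every $\varphi$ of finite order and every $\tau>1$ if, for some $c>0$, either $\Delta_n\le cn^2$ for all $n$, or $\Delta_n\le c\sigma_{n-1}$ for all $n\ge2$.
\end{corollary}
\begin{proof}
The first case follows from Lemma~\ref{lem:ext}(c). In the second case put $q=1+c$, so that $\sigma_{j+1}\le q\sigma_j$ for $j\ge1$. Let $n\ge1$. If $\sigma_n<(2q)^M\sigma_1$, then $\Delta_{n+1}e_n\le c(2q)^M\sigma_1$.

Otherwise put $n_0=n$, and for $i=1,\dots,M$ let $n_i$ be the largest index with $\sigma_{n_i}\le\sigma_{n_{i-1}}/2$. Inductively, $n_i\ge1$ and $\sigma_{n_i}\ge\sigma_{n_{i-1}}/(2q)$. So the gaps with indices in $(n_i,n_{i-1}]$ have sum at least $(2q)^{-M}\sigma_n$. By (A3), $G_n\le(1+u\lambda)^{-M}$ with $u=(2q)^{-M}\sigma_n/m$. Then \eqref{theta} gives $e_n\le1/u$, and $\Delta_{n+1}e_n\le cm(2q)^M$.
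\end{proof}
The second condition, and the grouping argument, go back to the analysis of nonstationary iterated Tikhonov regularization by Hanke and Groetsch \cite{HG}. The condition holds for (F3) with geometrically decreasing $\alpha_j$.

\subsection{Landweber iteration and Showalter's method}
For these two methods the resolution can be determined up to constants. We use the following inequality \cite{BES}: if $n\ge1$, the real numbers $t_0,\dots,t_n$ are distinct, $0<a<b$, and $Q\in\spa\{x^{t_0},\dots,x^{t_n}\}$, then
\begin{equation}\label{markov}
 \max_{[a,b]}|xQ'(x)|\le\Bigl(11\sum_{j=0}^n|t_j|+\frac{128(n+1)^2}{\log(b/a)}\Bigr)\max_{[a,b]}|Q| .
\end{equation}
We also need an exponential sum that decays on the matching scale. It is constructed in Appendix~\ref{app:exp}.

\begin{lemma}\label{lem:needle}
Let $0<t_1<\dots<t_n$ have sum $\Sigma$. There is $Q\in\spa\{\ee^{-t_jx}:1\le j\le n\}$ with $Q(0)=1$ and $|Q(x)|\le C_M(1+\Sigma x)^{-M}$ for $x\ge0$, where $C_M\ge1$ depends only on $M$.
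\end{lemma}

\begin{theorem}\label{thm:LW}
Let $\varphi$ be of finite order $\mu$, and let $\tau>1$.
\begin{enumerate}
\item[(a)] The aggregation of the Showalter solutions at times $0<t_1<t_2<\cdots$ is order optimal if and only if
\[ \sup_{n\ge1}\frac{t_n}{n^2+t_1+\dots+t_{n-1}}<\infty . \]
\item[(b)] The aggregation of the Landweber iterates with constant step size $\omega\in(0,1)$ and indices $0<k_1<k_2<\cdots$ is order optimal if and only if
\[ \sup_{n\ge2}\frac{k_n}{k_1+\dots+k_{n-1}}<\infty . \]
\end{enumerate}
Whether or not these conditions hold, $n_*\ge1$ implies $n_*^2+t_1+\dots+t_{n_*-1}\le C/\epsilon$, where $C=C(\mu,\tau)$ and $t_j=\omega k_j$ in case {\rm(b)}.
\end{theorem}
\begin{proof}
In both cases $r_j=\ee^{-t_j\ell(\lambda)}$ and $\Delta_j=t_j-t_{j-1}$. In (a) we have $\ell(\lambda)=\lambda$ and set $\omega=0$. In (b) we have $\ell(\lambda)=-\omega^{-1}\log(1-\omega\lambda)$. Thus $\ell(0)=0$ and $1\le\ell'\le1/(1-\omega)$. With $S_n:=(n+1)^2+t_1+\dots+t_n$, we claim that
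\begin{equation}\label{res}
 \frac{1-\omega}{1024\,S_n}\le e_n\le\frac{M^2+C_M^2}{S_n}.
\end{equation}
This is clear for $n=0$, so let $n\ge1$.

The function $R=Q\circ\ell$, with $Q$ from Lemma~\ref{lem:needle}, lies in $V_n$ and satisfies $|R|\le C_M(1+\Sigma\lambda)^{-M}$. By \eqref{theta}, $d_n\le C_M\Theta(1/\Sigma)\le\Theta(C_M^2/\Sigma)$. Together with Lemma~\ref{lem:ext}(c), this gives the upper bound.

For the lower bound, apply \eqref{markov} to $R^*$ in the variable $x=\ee^{-\ell(\lambda)}$. Here $\log(b/a)=\ell(1)\ge1$. By Lemma~\ref{lem:ext}(a), we obtain $|(R^*)'|\le u:=128S_n/(1-\omega)$ on $[0,1]$. So $R^*(1/(2u))\ge1/2$, and
\[ d_n\ge\tfrac12\Theta(1/(2u))\ge\Theta(1/(8u)). \]
This proves \eqref{res}.

By Theorem~\ref{thm:sharp}, order optimality is now equivalent to the boundedness of $(t_n-t_{n-1})/S_{n-1}$. As $t_{n-1}\le S_{n-1}$, this is the condition in (a). In (b) the term $n^2$ can be dropped, since $k_1+\dots+k_{n-1}\ge n^2/4$ for $n\ge2$. The last assertion follows from \eqref{stop} and \eqref{res}.
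\end{proof}

For example, $k_n=2^n$ gives an order optimal method, whereas $k_n=n!$ does not. If every $L$th Landweber iterate is stored, with $L\le1/\epsilon$, then Theorem~\ref{thm:main} gives the optimal rate. For fixed $\omega$, the method then needs $O((L\epsilon)^{-1/2})$ stored vectors and $O((L/\epsilon)^{1/2})$ Landweber steps. These counts interpolate between the usual bounds for CGNE ($L=1$) and for Landweber iteration ($L\approx1/\epsilon$).

\subsection{Failure without the Chebyshev property}\label{sec:fail}
Some restriction on the number of zeros, such as (A1), cannot be avoided.

\begin{proposition}\label{prop:fail}
Suppose that $r_0,\dots,r_{n-1}$ satisfy {\rm(A1)}, but that some $0\ne F\in V_n^0$ has $n$ distinct zeros $\xi_1,\dots,\xi_n$ in $(0,1]$. Then there is a compact operator $A$ with $\|A\|\le1$ and the following property. For all $\varphi$, $E$ and $\tau>1$, and every sufficiently small $\delta>0$, the supremum of $\|z_{n_*}-\xd\|$ over all $\xd$ with \eqref{sc} and all $\|\yd-y\|\le\delta$ is infinite.
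\end{proposition}
\begin{proof}
Choose $\lambda_i\downarrow0$ in $(0,1]$ with $F(\lambda_i)\ne0$. Let $A$ be a positive diagonal operator such that $A^2$ has the eigenvalues $\xi_1,\dots,\xi_n,\lambda_1,\lambda_2,\dots$. Let $v_i$ be the unit eigenvector for $\lambda_i$, and let $y$ be a positive multiple of the sum of the unit eigenvectors for $\xi_1,\dots,\xi_n$.

By (A1), $\|R\|_y:=\|R(A^2)y\|$ is a norm on $V_{n-1}$. So
\[ \beta:=\min\{\|R\|_y:R\in V_{n-1},\ R(0)=1\}>0 . \]
Scale $y$ such that $\beta^2=(\tau^2-\frac12)\delta^2$. Then $\xd=A^{-1}y$ satisfies \eqref{sc} if $\delta$ is small. For $\yd=y+\delta v_i$ we have
\[ \|R\|_\nu^2=\|R\|_y^2+\delta^2R(\lambda_i)^2 . \]
As $i\to\infty$, the minimizers $R_{n-1}$ stay bounded in $V_{n-1}$, so $R_{n-1}(\lambda_i)\to1$. Hence $\liminf_i\rho_{n-1}^2\ge\beta^2+\delta^2>\tau^2\delta^2$.

On the other hand, $V_n=V_{n-1}\oplus\R F$. Adding a multiple of $F$ to $R$ changes $R(\lambda_i)$ at will, but changes neither $R(0)$ nor $\|R\|_y$. Thus $\rho_n=\beta<\tau\delta$ and $R_n(\lambda_i)=0$. For large $i$ we conclude that $n_*=n$ and $\|z_n-\xd\|\ge\delta/\sqrt{\lambda_i}$, which is unbounded.
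\end{proof}

As an example, let $x_1$ be the Tikhonov solution with $\alpha=3$, and let $x_2$ be the second Landweber iterate with step size $1/2$. Then $r_1=3/(3+\lambda)$ and $r_2=(1-\lambda/2)^2$. The proposition applies with $n=2$, because
\[ \tfrac{195}{16}(1-r_1)-4(1-r_2)=\frac{\lambda(\lambda-\frac14)(\lambda-\frac34)}{3+\lambda}. \]
RatCG also mixes Tikhonov solutions with Landweber iterates. It escapes this failure because it omits no Landweber iterate.

\section{Conclusion}
The regularizing effect of least-squares aggregation does not depend on a Krylov structure. A rule of signs, together with the bounds (A2) and (A3), is sufficient, and the families (F1)--(F3) have these properties. For such families, the method with the discrepancy principle is order optimal, uniformly in the operator, exactly when each new gap is at most a constant times the inverse resolution of the preceding space. Proposition~\ref{prop:fail} shows that the zero count cannot simply be dropped; we do not claim that (A2) and (A3) are necessary. All results assume exact arithmetic and do not address the conditioning of the least-squares problem \eqref{agg}.

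\appendix
\section{Results for the roots of the residual functions}\label{app:roots}
We prove Proposition~\ref{prop:adm} by removing one zero at a time, following Laguerre \cite[Part~V]{PS}. Let $J\in\mathbb N$, and let $a_i,b_i$ satisfy
\begin{equation}\label{ab}
 a_i>-1,\qquad b_i\ge0,\qquad a_i<b_k\qquad(1\le i\le k\le J).
\end{equation}
For $k,l\ge0$ with $k+l\le J$, define the following positive functions on $[0,1]$:
\[ W_{k,l}(\lambda):=\frac{\prod_{i\le k}(1+a_i\lambda)}{\prod_{i\le k+l}(1+b_i\lambda)} . \]
Up to a common denominator, the $W_{k,0}$ are polynomials of P\'olya type, for which rules of signs are known; cf.\ \cite{Goldman}. We need additional information on the quotient and therefore give a proof. Sign changes of a vector are counted after deleting its zero entries.

\begin{lemma}\label{lem:div}
Let $F=\sum_{k=0}^{J-l}c_kW_{k,l}$ with $c\ne0$, and let $F(\theta)=0$ for some $\theta\in[0,1]$. Then
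\[ F=(\lambda-\theta)\sum_{k=0}^{J-l-1}\tilde c_kW_{k,l+1}, \]
where $\tilde c\ne0$ has fewer sign changes than $c$.
\end{lemma}
\begin{proof}
Put $Z_k:=\sum_{i\le k}c_iW_{i,l}(\theta)$. These partial sums do not all vanish, and $Z_{-1}=Z_{J-l}=0$. Summation by parts gives
\[ F=\sum_{k=0}^{J-l-1}Z_k\Bigl(\frac{W_{k,l}}{W_{k,l}(\theta)}-\frac{W_{k+1,l}}{W_{k+1,l}(\theta)}\Bigr). \]
With $a=a_{k+1}$ and $b=b_{k+l+1}$, the bracket equals
\[ \frac{W_{k,l}(\lambda)}{W_{k+1,l}(\theta)}\Bigl(\frac{1+a\theta}{1+b\theta}-\frac{1+a\lambda}{1+b\lambda}\Bigr)
 =\frac{b-a}{(1+b\theta)W_{k+1,l}(\theta)}\,(\lambda-\theta)\,W_{k,l+1}(\lambda). \]
By \eqref{ab}, we obtain the representation with $\tilde c_k$ a positive multiple of $Z_k$.

Suppose that $Z$ has alternating signs at $p+1$ indices. Since $Z$ starts and ends with $0$, its increments over $p+2$ consecutive blocks of indices have alternating signs. Hence $c$ has at least $p+1$ sign changes.
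\end{proof}

Now let $F$ be a nontrivial combination of $n+1$ of the functions $W_{k,0}$. Its coefficient vector has at most $n$ sign changes. By repeated use of the lemma, $F$ has at most $n$ zeros in $[0,1]$. If it has $n$ zeros, then the coefficients left after $n$ divisions have one sign. Thus $F=c\,h\prod_j(\lambda-\theta_j)$, where $h$ is a convex combination of the $W_{k,n}$. Write $a_i^-=\max\{0,-a_i\}$. We have $W_{k,n}\le1$ because $a_i<b_i$ and $b_i\ge0$. Moreover, $\prod_i(1-x_i)\ge1-\sum_ix_i$ for $x_i\in[0,1]$, and $(1+b_i\lambda)^{-1}=1-x_i$ with $0\le x_i\le\min\{1,b_i\lambda\}$. Therefore
\begin{equation}\label{hb}
 1-\lambda\sum_{i\le J}(a_i^-+b_i)\le h\le1 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:adm}]
\emph{Family {\rm(F1)}.} Take $J=k_n$. Then $r_j=W_{k_j,0}$ for $j\le n$, and the sum in \eqref{hb} is $\sigma_n$. This proves (A1) and (A2). For $-1<a\le0\le b$ we have
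\[ \frac{1+a\lambda}{1+b\lambda}\le\frac1{(1-a\lambda)(1+b\lambda)}\le\frac1{1+(b-a)\lambda}. \]
So $r_n\le\prod_{j\le n}(1+\Delta_j\lambda)^{-1}$, and (A3) holds with $G_n=r_n$.

\emph{Family {\rm(F3)}.} Fix $n$. Arrange $1/\alpha_1,\dots,1/\alpha_n$ in increasing order as $t_1<\dots<t_n$, and put $t_0=0$ and $J=mn$. For $(j-1)m<i\le jm$, let $a_i=t_{j-1}$ and $b_i=t_j$. Then \eqref{ab} holds, and the product telescopes to $W_{jm,0}=(1+t_j\lambda)^{-m}$. The sum in \eqref{hb} is $m\sum_jt_j=\sigma_n$. This proves (A1) and (A2).

Bernoulli's inequality gives $r_n\le(1+\Delta_n\lambda)^{-1}$. Next, consider
\[ G:=\Bigl(-\frac{d}{d\lambda}\Bigr)^{m-1}\prod_{j\le n}(\alpha_j+\lambda)^{-1}. \]
By partial fractions, $G\in V_n$. By the Leibniz rule, $G$ is $\prod_j(\alpha_j+\lambda)^{-1}$ times a positive nonincreasing function. So (A3) holds with $G_n=G/G(0)$.

\emph{Family {\rm(F2)}.} We use the continuous analogue of Lemma~\ref{lem:div}. Say that a real measure $\beta\ne0$ on $[0,t_n]$ has at most $p$ sign changes if $[0,t_n]$ splits into at most $p+1$ intervals on each of which $\beta$ has one sign. If $F(\lambda)=\int\ee^{-\lambda u}\,d\beta(u)$ vanishes at $\theta$, then Fubini's theorem gives
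\[ F(\lambda)=(\lambda-\theta)\int_0^{t_n}\ee^{-\lambda u}\,\ee^{\theta u}Z(u)\,du,\qquad Z(u):=\int_{[0,u]}\ee^{-\theta v}\,d\beta(v). \]
The function $Z$ is right continuous, is not identically zero, and satisfies $Z(0-)=Z(t_n)=0$. If it had alternating signs at $p+1$ points, then $\ee^{-\theta v}d\beta(v)$ would have masses of alternating signs on $p+2$ consecutive intervals. This is impossible. So $p\ge1$, and the nonzero measure $\ee^{\theta u}Z(u)\,du$ has at most $p-1$ sign changes.

A combination of $k+1$ exponentials corresponds to a measure with at most $k$ sign changes, which proves (A1). If $F\in V_n$ has $n$ zeros, then $n$ divisions leave $h=\int\ee^{-\lambda u}d\beta(u)$ with a probability measure $\beta$ on $[0,t_n]$. Hence $1-t_n\lambda\le h\le1$, which is (A2) since $\sigma_n=t_n$. Finally, (A3) holds with $G_n=r_n=\prod_j\ee^{-\Delta_j\lambda}$.
\end{proof}

\section{A rapidly decaying exponential sum}\label{app:exp}
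\begin{proof}[Proof of Lemma~\ref{lem:needle}]
By scaling we may assume that $\Sigma=1$. Let $N=2M$; constants $C$ depend only on $M$. If $t_n>1/(2N+2)$, then $Q=\ee^{-t_nx}$ has the required properties. So assume that all $t_j\le1/(2N+2)$. Adapting the contour integral of Newman \cite{Newman}, put
\[ f(z):=\frac{z^N}{(1+z)^{N+2}}\prod_{j=1}^n\frac{z+t_j}{z-t_j},\qquad
 Q_0(x):=\frac1{2\pi}\int_\R f(\mathrm iv)\,\ee^{-\mathrm ixv}\,dv . \]
We have $f(z)=O(|z|^{-2})$ at infinity. For $x\ge0$, closing the contour in the right half-plane shows that $Q_0$ is a real linear combination of the $\ee^{-t_jx}$.

\emph{The value at $0$.} Closing the contour in the left half-plane gives $Q_0(0)=\operatorname{Res}_{z=-1}f$. The substitution $z=1/u$ turns this into
\[ Q_0(0)=-\frac{H^{(N+1)}(-1)}{(N+1)!},\qquad H:=\prod_jH_j,\qquad H_j(u):=\frac{1+t_ju}{1-t_ju}. \]
At $u=-1$, all derivatives of $H_j$ are positive, $H_j\ge\ee^{-3t_j}$, and $H_j'/H_j\ge2t_j$. In the Leibniz formula we keep only the terms in which $N+1$ different factors are differentiated once. Summing over their indices successively, we get
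\[ H^{(N+1)}(-1)\ge\ee^{-3}\prod_{i=0}^N2(1-it_n)\ge\ee^{-3}. \]

\emph{The decay.} Let $v\ne0$ and $|z-\mathrm iv|\le\varrho:=\frac12\min\{v^2,1\}$. Then
\[ |z-t_j|\ge|v|/2,\qquad |z|\le3|v|/2,\qquad |1+z|\ge\tfrac12\sqrt{1+v^2}. \]
In particular,
\[ \Bigl|\frac{z+t_j}{z-t_j}\Bigr|^2=1+\frac{4t_j\operatorname{Re}z}{|z-t_j|^2}\le1+8t_j . \]
Hence $|f(z)|\le C|v|^{2M}(1+v^2)^{-M-1}$ on this disc. Cauchy's estimate gives $|f^{(k)}(\mathrm iv)|\le C/(1+v^2)$ for $0\le k\le M$. Thus $|Q_0(x)|\le C$, and $M$ integrations by parts give $x^M|Q_0(x)|\le C$. The function $Q=Q_0/Q_0(0)$ has the required properties.
\end{proof}

\end{document}
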